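\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\uu}{\bm{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opI}{\mathsf{I}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\Mk}{Mann-Krasnosel'skii\ }

\title{Time-Varying Fixed-Point Tracking via the Last Iterate:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running algorithms follow the solutions of a time-varying problem by taking one fixed-point step per sample. Their basic guarantee, due to Simonetto, bounds the mean squared residual for averaged operators with bounded images, and the tracking error for contractions. The existing proof of the residual bound monitors the distance to a moving fixed point. It therefore needs two estimates per iteration, one for the step of the algorithm and one for the change of fixed point. In this paper, distances are measured from the last iterate instead, and the bound follows by summing a single inequality. The argument needs no auxiliary lemma and no bound on the fixed points or on the tracking error, and it proves a stronger statement. With a different origin, the same inequality gives the exact worst-case error floor, which is less than half of the known one.
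\end{abstract}

\section{Introduction}

This paper aims at a simpler proof of the convergence theorem for the running \Mk iteration \cite[Theorem~3.1]{Simonetto2017}. The iteration applies a new averaged operator at every time step, and it models optimization methods that can afford only one update before their problem changes. In~\cite{Simonetto2017}, this theorem is the source of the guarantees for the running projected gradient, proximal point, forward-backward, dual ascent and Douglas-Rachford methods.

The theorem has two parts. The part on contractions is one application of the triangle inequality; we include its usual proof and claim no improvement there. The work lies in the part on averaged operators. If their images lie in a ball of radius $X$ and their fixed points move by at most $\delta$ per step, then the weighted mean squared residual decays as $O(1/T)$ down to the floor $\delta(4X+\delta)$.

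The proofs of this bound that we know \cite{Simonetto2017,DallAnese2019} share one plan. A lemma on norms of convex combinations shows that each step approaches the current fixed point. The distance to that fixed point is bounded a priori. A second inequality uses this bound to pass to the next fixed point. Finally, the two inequalities are spliced and summed. The passage from one fixed point to the next is needed only because the point of reference moves, and we avoid it by using a point that stays put: the last iterate of the run. Our results are as follows.
\begin{enumerate}
\item[\emph{i)}] We prove the theorem from the definitions, with one inequality and one summation for the averaged case (Theorem~\ref{th:main}). The term $\delta^2$ disappears, and the radius $X$ is replaced by the spread of the iterates themselves;
\item[\emph{ii)}] We read two further bounds off the same inequality: the asymptotic floor $2X\delta$ (Theorem~\ref{th:floor}) and the ``practical'' convergence result of~\cite{Simonetto2017} (Theorem~\ref{th:practical});
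\item[\emph{iii)}] We show by examples that the constants $4X$ at finite horizons and $2X$ in the limit are optimal, and that bounded fixed points alone are not enough.
\end{enumerate}

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main} states the assumptions and the main theorem, and Section~\ref{sec:alt} the two variants. Section~\ref{sec:literature} identifies the ideas that come from earlier work. The examples are in Section~\ref{sec:examples}, the conclusions in Section~\ref{sec:concl}, and the proofs in the appendix.

\textbf{Notation.} Boldface letters are vectors of $\R^n$, with inner product $\x^\top\y$ and Euclidean norm $\|\cdot\|$. Sans serif capitals are operators, $\opI$ is the identity, and $\fix\opT$ is the set of fixed points of $\opT$. The projection onto a closed convex set $\mathcal{X}$ is $\Pi_{\mathcal{X}}$. Empty sums equal $0$ and empty products equal $1$.

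\section{Preliminaries}\label{sec:prelim}

Only definitions are needed; see \cite{Bauschke2011} for background. Suppose that $\opT:\R^n\to\R^n$ satisfies
\[
\|\opT(\x)-\opT(\y)\|\le L\|\x-\y\| \quad\text{for all } \x,\y\in\R^n .
\]
We call $\opT$ nonexpansive if one can take $L=1$, and a contraction if one can take $L\in(0,1)$. For $\alpha\in(0,1)$, we call $\opT$ $\alpha$-averaged if $\opT=(1-\alpha)\opI+\alpha\opG$ with $\opG$ nonexpansive. In that case
\begin{equation}\label{eq:avg}
\opT(\x)-\x=\alpha\,(\opG(\x)-\x),
\end{equation}
and in particular $\fix\opT=\fix\opG$.

\section{Problem Formulation and Main Result}\label{sec:main}

Let $\opT_k=(1-\alpha_k)\opI+\alpha_k\opG_k$, $k=1,2,\dots$, be $\alpha_k$-averaged operators. From an arbitrary $\x_1\in\R^n$, the running \Mk algorithm computes
\begin{equation}\label{eq:run}
\x_{k+1}=\opT_k(\x_k).
\end{equation}
Fix a horizon $T\ge1$. By~\eqref{eq:avg}, the cumulative fixed-point residual can be written in two ways:
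\begin{equation}\label{eq:R}
R_T:=\sum_{k=1}^T\alpha_k(1-\alpha_k)\|\opG_k(\x_k)-\x_k\|^2
=\sum_{k=1}^T\frac{1-\alpha_k}{\alpha_k}\|\opT_k(\x_k)-\x_k\|^2 .
\end{equation}

\begin{assumption}[Bounded drift]\label{as:drift}
There are points $\x_k^*\in\fix\opT_k$, $1\le k\le T$, and a scalar $\delta\ge0$ with $\|\x_k^*-\x_{k-1}^*\|\le\delta$ for $2\le k\le T$.
\end{assumption}

\begin{assumption}[Bounded images]\label{as:bounded}
There is a scalar $X$ with $\|\opT_k(\x)\|\le X$ for all $k$ and $\x$.
\end{assumption}

\begin{assumption}[Contractions]\label{as:contr}
Each $\opT_k$ is a contraction with constant $L_k\in(0,1)$.
\end{assumption}

These are the hypotheses of~\cite{Simonetto2017}, except that we do not ask the images to be closed. The fixed points need not be unique, and their choice may depend on the horizon. The following theorem contains \cite[Theorem~3.1]{Simonetto2017}; its proof is in the appendix.

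\begin{theorem}[Convergence of the running algorithm]\label{th:main}
Let $\{\x_k\}$ be generated by~\eqref{eq:run}, and let Assumption~\ref{as:drift} hold.
\begin{enumerate}
\item[(a)] With $D_T:=\max_{2\le k\le T+1}\|\x_k-\x_{T+1}\|$, one has
\begin{equation}\label{eq:main}
R_T\le\|\x_1-\x_1^*\|^2+2D_T\,\delta\,(T-1).
\end{equation}
Under Assumption~\ref{as:bounded}, $D_T\le 2X$, and therefore
\begin{equation}\label{eq:mean}
\frac{R_T}{T}\le\frac1T\|\x_1-\x_1^*\|^2+4X\delta
\le\frac1T\|\x_1-\x_1^*\|^2+\delta(4X+\delta).
\end{equation}
\item[(b)] Under Assumption~\ref{as:contr}, for $1\le k\le T$,
\begin{equation}\label{eq:contr}
\|\x_k-\x_k^*\|\le\hat L_k\|\x_1-\x_1^*\|+\frac{1-\bar L_k^{k-1}}{1-\bar L_k}\,\delta,
\end{equation}
where $\hat L_k=L_1\cdots L_{k-1}$ and $\bar L_k\in(0,1)$ is any upper bound on $L_1,\dots,L_{k-1}$.
\end{enumerate}
\end{theorem}

The outer inequality in~\eqref{eq:mean}, with the two expressions~\eqref{eq:R}, gives both residual bounds of~\cite{Simonetto2017}. Inequality~\eqref{eq:main} says more: it holds for all averaged operators, bounded or not, and $D_T$ can be computed from the iterates.

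The idea of the proof is that nonexpansiveness, once squared, is a \emph{linear} condition on the fixed point. Summing over time then produces the differences $\x_{k-1}^*-\x_k^*$ directly, along with one term from each end of the run. The initial term is at most $\|\x_1-\x_1^*\|^2$. The final term vanishes when the origin is placed at $\x_{T+1}$.

\section{Alternative characterizations: error floor and ``practical'' convergence}\label{sec:alt}

The results of this section are by-products and play no role in the proof of Theorem~\ref{th:main}. If the origin is left at the center of the ball, the final term survives, but the cost of each drift is halved.

\begin{theorem}[Error floor]\label{th:floor}
Under Assumptions~\ref{as:drift} and~\ref{as:bounded},
\begin{equation}\label{eq:floor}
R_T\le\|\x_1-\x_1^*\|^2+X^2+2X\delta\,(T-1).
\end{equation}
If Assumption~\ref{as:drift} holds for every $T$ with the same $\delta$, then $\limsup_{T\to\infty}R_T/T\le2X\delta$.
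\end{theorem}

Thus the floor $\delta(4X+\delta)$ is never reached when $\delta>0$. Section~\ref{ex:floor} shows that $2X\delta$ is.

The second variant is \cite[Theorem~4.1]{Simonetto2017}, where the drift is measured through squared distances.

\begin{theorem}[``Practical'' convergence]\label{th:practical}
Let $\x_k^*\in\fix\opT_k$, $1\le k\le T$, satisfy
\begin{equation}\label{eq:squared}
\|\x_k-\x_k^*\|^2\le\|\x_k-\x_{k-1}^*\|^2+d^2,\qquad 2\le k\le T.
\end{equation}
Then $R_T\le\|\x_1-\x_1^*\|^2+d^2(T-1)$.
\end{theorem}

\section{Connections with existing work}\label{sec:literature}

The setting and the theorem are due to Simonetto~\cite{Simonetto2017}, whose argument for part~(b) we follow. Dall'Anese, Simonetto and Bernstein~\cite{DallAnese2019} allow inexact operators; in the exact case, their proof follows the same plan and gives the same floor $\delta(4X+\delta)$. Bastianello, Madden, Carli and Dall'Anese~\cite{Bastianello2021} treat random updates and errors, and work on a bounded domain in the averaged case. Lower bounds on the tracking error for strongly convex problems are given in~\cite{Madden2020}.

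Our starting inequality is classical: it is the cocoercivity of $\opI-\opG$ at a fixed point~\cite{Bauschke2011}. Kwon \cite[Lemma~3.2 and Corollary~3.5]{Kwon2025} uses it to view the time-invariant \Mk iteration as online gradient descent, which also dispenses with the convex combination lemma.

Summation by parts against a moving comparator comes from Zinkevich's analysis of dynamic regret \cite[Theorem~2]{Zinkevich2003}; see also~\cite{Jacobsen2023} for unbounded domains. The upper bound in Theorem~\ref{th:floor} is that computation carried over to averaged operators. It does not imply~\eqref{eq:mean}, because its term $X^2$ remains even when $\delta=0$.

What we add to the proof is the choice of the last iterate as origin. This removes the extra term, and with it any need to bound the fixed points. Using an iterate as a point of reference is familiar, for another purpose, from last-iterate analyses of stochastic gradient descent~\cite{Shamir2013}. We are not aware of its use for the present theorem.

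\section{Examples}\label{sec:examples}

\subsection{The floor $2X\delta$ is attained}\label{ex:floor}

Let $n=1$ and $0<\delta<2X$, and put
\[
L=\frac{2X-\delta}{2X+\delta},\qquad x_k^*=(-1)^k\frac{\delta}{2},\qquad
\opT_k(x)=\Pi_{[-X,X]}\bigl(x_k^*-L(x-x_k^*)\bigr).
\]
Assumptions~\ref{as:drift}--\ref{as:contr} hold with $L_k=L$. For $\alpha=(1+L)/2$, the continuous piecewise affine map $\opG_k=(\opT_k-(1-\alpha)\opI)/\alpha$ has slopes $-1$ and $-(1-\alpha)/\alpha=-\delta/(2X)$. Hence $\opT_k$ is $\alpha$-averaged. Starting from $x_1=X$ gives $x_k=(-1)^{k+1}X$, so
\[
\frac{R_T}{T}=\frac{\delta}{2X}\,(2X)^2=2X\delta,\qquad
|x_k-x_k^*|=X+\frac\delta2=\frac{\delta}{1-L}.
\]
This run attains the floor of Theorem~\ref{th:floor}. It also gives equality in~\eqref{eq:contr} for every $k$, with $\bar L_k=L$.

\subsection{The constant $4X$ is needed at finite horizons}

Let $n=1$, $T\ge2$ and $P=(T-1)\delta\le2X$. Take $\opT_k=\Pi_{[-X,X]}$ for $k<T$ and $\opT_k=\Pi_{\{X\}}$ for $k\ge T$; these operators are $1/2$-averaged. Choose $x_k^*=X-(T-k)\delta$ for $k\le T$, and $x_1=-X$. The iterate stays at $-X$ and jumps to $X$ at step $T$, so
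\[
R_T=4X^2=|x_1-x_1^*|^2+4XP-P^2 .
\]
Taking $T$ large and then $\delta$ small shows that the term $4X\delta$ in~\eqref{eq:mean} cannot be replaced by $cX\delta$ with any $c<4$.

\subsection{Bounded fixed points are not enough}

Identify $\R^2$ with $\mathbb{C}$, and let $|\omega|=1$, $\omega\ne1$. Take
\[
\alpha_k=\frac12,\qquad x_k^*=\omega^k,\qquad \opG_k(x)=x_k^*+\omega^2(x-x_k^*),
\]
so that $\opG_k$ is a rotation and $\delta=|\omega-1|$. The points $x_k=\omega^k(\omega+1)/(\omega-1)$ satisfy
\[
\opG_k(x_k)-x_k=2(\omega+1)\omega^k=2(x_{k+1}-x_k).
\]
They therefore form a run of~\eqref{eq:run}, with $R_T/T=|\omega+1|^2=4-\delta^2$ for every $T$. All fixed points lie on the unit circle, yet the floor does not vanish as $\delta\to0$. So $D_T$ in~\eqref{eq:main} cannot be replaced by any constant multiple of $\max_k\|\x_k^*\|$.

\section{Conclusions}\label{sec:concl}

With the last iterate as origin, the residual bound for the running \Mk algorithm follows by summing one inequality. The original proof is already elementary, so the saving is modest in length. It consists of the auxiliary lemma, the a priori bound on the distance to the fixed points, and the inequality that passes from one fixed point to the next. The shorter argument also needs weaker hypotheses and yields the optimal constants.

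\section*{Appendix: Proofs of Theorems~\ref{th:main}, \ref{th:floor} and~\ref{th:practical}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Case (a).} Inequality~\eqref{eq:main} involves only differences of points, so we may place the origin at $\x_{T+1}$. Put $\uu_k=\opG_k(\x_k)-\x_k$. Since $\opG_k$ is nonexpansive and fixes $\x_k^*$, we have $\|\x_k+\uu_k-\x_k^*\|^2\le\|\x_k-\x_k^*\|^2$, that is, $\|\uu_k\|^2\le2\uu_k^\top(\x_k^*-\x_k)$. Multiply by $\alpha_k$, subtract $\|\alpha_k\uu_k\|^2$, and use $\alpha_k\uu_k=\x_{k+1}-\x_k$ on the right:
\begin{equation}\label{eq:step}
\alpha_k(1-\alpha_k)\|\uu_k\|^2\le\|\x_k\|^2-\|\x_{k+1}\|^2+2(\x_{k+1}-\x_k)^\top\x_k^* .
\end{equation}
Sum over $k=1,\dots,T$. As $\x_{T+1}=\bm0$,
\begin{equation}\label{eq:sum}
R_T\le\underbrace{\|\x_1\|^2-2\x_1^\top\x_1^*}_{\le\,\|\x_1-\x_1^*\|^2}
+\,2\sum_{k=2}^T\underbrace{\x_k^\top(\x_{k-1}^*-\x_k^*)}_{\le\,D_T\delta},
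\end{equation}
where the last bound is the Cauchy-Schwarz inequality. This is~\eqref{eq:main}. Under Assumption~\ref{as:bounded}, the points $\x_2,\dots,\x_{T+1}$ lie in one ball of radius $X$, so $D_T\le2X$ and~\eqref{eq:mean} follows.

\emph{Case (b).} Put $e_j=\|\x_j-\x_j^*\|$. For $j<k$, the triangle inequality gives
\[
e_{j+1}\le\|\opT_j(\x_j)-\opT_j(\x_j^*)\|+\delta\le L_je_j+\delta .
\]
Hence $e_k\le\hat L_ke_1+\delta\sum_{i=0}^{k-2}\bar L_k^{\,i}$, which is~\eqref{eq:contr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:floor}]
Inequality~\eqref{eq:step} holds for any origin. Summing it in the original coordinates gives~\eqref{eq:sum} with each summand at most $X\delta$, and with the additional term
\[
2\x_{T+1}^\top\x_T^*-\|\x_{T+1}\|^2\le\|\x_T^*\|^2=\|\opT_T(\x_T^*)\|^2\le X^2 .
\]
This proves~\eqref{eq:floor}. The asymptotic bound follows because $\|\x_1-\x_1^*\|\le\|\x_1\|+X$ at every horizon.
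\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:practical}]
Place the origin at $\x_{T+1}$. The displayed inequality~\eqref{eq:sum}, without the bounds under the braces, makes no use of $\delta$. Expanding~\eqref{eq:squared} gives
\[
2\x_k^\top(\x_{k-1}^*-\x_k^*)\le d^2+\|\x_{k-1}^*\|^2-\|\x_k^*\|^2 .
\]
The right-hand sides add up to at most $d^2(T-1)+\|\x_1^*\|^2$, and substituting this in~\eqref{eq:sum} proves the claim.
\end{proof}

\end{document}
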